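# How Many CpGs Can a Supervised Low-Rank Ranking Nominate? An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOLAR method of Das et al. (2026) ranks $p$ CpG sites by a weighted sum of squared loadings from a supervised rank-$q$ factor model. We ask how many sites can enter the top $m$ when the outcome ranges over all of $\mathbb R^n$. In the ultra-high-dimensional regime, and with the tuning proposed for the method, the answer is $O_P\{m(\log\log p)^{q-1}\}$. The underlying geometric bound holds for independent centered Gaussian loadings with arbitrary variances. Under SOLAR's Haar prior we prove a matching law of large numbers. For long lists its constant is $q(2\pi e)^{-(q-1)/2}$, which no variance profile exceeds. With two factors, only $\{2/\pi+o_P(1)\}\log\log p$ sites can ever rank first. Two independent pure-noise outcomes select the same leading site with probability bounded away from zero.

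## 1 Introduction

Factor analyses of genomic data often end with a ranked list of features. Overlap between lists for different outcomes is then taken as evidence of shared biology. Empirical work gives reasons for caution. Random gene signatures can predict clinical outcomes (Venet et al., 2011), and the same genes recur in unrelated studies (Crow et al., 2019). It is therefore useful to know how much freedom a ranking method leaves to the outcome.

SOLAR (Das et al., 2026) turns this into a geometric problem. Its score is a nonnegative combination of squared loadings, and we show that the outcome essentially controls only the weights. A site can then lead when its loading vector touches a centered, axis-parallel ellipsoid containing all the others.

Existing results do not determine how many such sites there are. First, for identically distributed loadings with independent coordinates, counting Pareto maxima gives the upper bound $O\{(\log p)^{q-1}\}$ (Bentley et al., 1978). For Gaussian loadings, counting convex-hull vertices improves this to $O\{(\log p)^{(q-1)/2}\}$ (Raynaud, 1970), the best earlier bound we know. Second, general theory relates vertex counts to the mass of the *wet part*, the set of points of small half-space depth (Bárány and Larman, 1988; Bárány et al., 2020; Pafis, 2026). That mass must still be found. Third, CpGs differ greatly in variance. Smoothed analysis treats non-identically distributed points under additive noise (Devillers et al., 2015), whereas unequal variances give a multiplicative model.

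We obtain the order $(\log\log p)^{q-1}$, uniformly over variances, together with exact constants. The main new step bounds the wet part using log-convexity, a property that survives summation over heterogeneous sites. To pass from depth to counts we adapt the sampling argument of Clarkson and Shor (1989); Hayakawa et al. (2023) give related inequalities for identically distributed points. The exact limits use a Poisson approximation near a corner, as in work on uniform samples from polytopes (Groeneboom, 1988; Calka and Yukich, 2017).

Section 2 describes the motivating observation, and Section 3 defines the quantity of interest. Section 4 states the results, which Section 5 discusses. All proofs are in the Supplementary Material below.

## 2 Cross-Clock Agreement in the GUSTO Cohort

Das et al. analyze $n=1051$ methylation profiles at $p=865{,}859$ CpGs. They fit SOLAR separately to residualized Horvath and Levine ages, whose correlation is $0.24$. The site cg00450381 ranks first in both fits, and cg17382258 ranks 36th and 37th. Two uniformly random rankings would share a leader with probability about $10^{-6}$.

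However, their Tables S3 and S4 report dominant loadings of $\pm0.01443$ and $\pm0.01207$ for these two sites under both clocks. Changing the outcome left the magnitudes unchanged to every reported digit. This raises three questions.

1. How many CpGs could enter the top $m$ for some outcome?
2. Can unequal loading variances enlarge that number?
3. How much do the lists for unrelated outcomes overlap?

## 3 Penalized MAP Estimation and Attainable CpGs

Consider the model
$$X=H_0D_0V_0^\top+E\in\mathbb R^{n\times p}.$$
Here $H_0=(h_1,\dots,h_q)$ and $V_0$ have orthonormal columns, $D_0=\operatorname{diag}(d_1,\dots,d_q)$, and $E$ has independent $N(0,\sigma^2)$ entries. We treat $H_0$ and $D_0$ as deterministic.

Given an outcome $w$, the rank-$q$ SOLAR fit minimizes
$$\frac{\|X-HDV^\top\|_F^2}{\sigma^2}+\frac{\|w-H\beta\|^2}{\tau^2}+\frac{\|D\|_F^2}{\rho^2}+\frac{\|\beta\|^2}{g^2}$$
over $\beta$, diagonal $D$, and $H,V$ with orthonormal columns. As in the theory of Das et al., we study an exact minimizer.

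### 3.1 Spectral form of the score

Put $a_X=\rho^2/(\rho^2+\sigma^2)$, $a_w=g^2/(g^2+\tau^2)$ and $\gamma=a_w\sigma^2/(a_X\tau^2)$. Fix $H$ and replace $DV^\top$ by an unrestricted matrix. The minimizing values of that matrix and of $\beta$ are $a_XH^\top X$ and $a_wH^\top w$. It remains to maximize
$$\operatorname{tr}\{H^\top(XX^\top+\gamma ww^\top)H\}.$$
Rotating $H$ makes the rows of $H^\top X$ orthogonal, so the relaxation loses nothing.

Thus $\hat H=(\hat h_1,\dots,\hat h_q)$ spans a leading eigenspace of $XX^\top+\gamma ww^\top$, in a basis that diagonalizes $\hat H^\top XX^\top\hat H$. This is the eigenproblem of principal covariates regression (de Jong and Kiers, 1992). Writing $X_j$ for column $j$, the SOLAR importance score is
$$\mathrm{Imp}_j=\sum_k\hat d_k^2|\hat\beta_k|\hat v_{jk}^2=a_X^2a_w\sum_k|\hat h_k^\top w|\,(\hat h_k^\top X_j)^2. \tag{1}$$

### 3.2 The attainable set

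Let $T_m(w)$ be the $m$ highest-scoring sites, with ties broken by index. Set $T_m(w)=\varnothing$ if $\hat\beta=0$. Define
$$\mathcal A_m=\bigcup_{w\ne0}T_m(w),\qquad N_m=|\mathcal A_m|.$$
The model is refitted for every $w$. The union includes outcomes computed from $X$ itself, such as epigenetic clocks.

For points $x_1,\dots,x_p\in(0,\infty)^q$ and $\kappa>0$, the geometric counterpart is
$$\mathcal B_m(\kappa)=\bigl\{j:\ \#\{i\ne j:c\cdot x_i>\kappa\,c\cdot x_j\}<m\ \text{ for some nonzero }c\ge0\bigr\}.$$
We abbreviate $\mathcal B_m=\mathcal B_m(1)$.

## 4 Theoretical Properties

Let $p\to\infty$, with the rank $q\ge2$ fixed and known. We use the following conditions.

* **(A1)** The ratio $d_1/d_q$ is bounded, $\limsup d_{k+1}/d_k<1$ for each $k<q$, and $d_q^2/(\sigma^2p\log p)\to\infty$.
* **(A2)** $\log p=O(n)$, $n=O(\sqrt p)$ and $m=O(\sqrt p)$.
* **(A3)** $V_0=Z(Z^\top Z)^{-1/2}$, where the $Z_{jk}\sim N(0,\theta_{jk})$ are independent of each other and of $E$. Moreover, $\sum_j\theta_{jk}=p$ and $0\le\theta_{jk}\le\sqrt p/(\log p)^2$.
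* **(A4)** The tuning may depend on $(X,w)$, and $\gamma\|w\|^2\le K\sigma^2n$ for a constant $K$.

Given (A2), the signal condition in (A1) is the detectability condition (A6) of Das et al. Condition (A2) reflects their application, where $\sqrt p\approx931$ and lists have up to 1000 entries. The case $\theta_{jk}\equiv1$ of (A3) is their Haar prior and simulation design. Condition (A4) holds for every outcome when $\sigma/\rho$ is bounded and $\tau^2=\|w\|^2/n$, the empirical-variance calibration they describe for centered outcomes.

The first result removes the outcome from the loadings. Define
$$y_{jk}=Z_{jk}+\sqrt p\,h_k^\top E_j/d_k,\qquad x_j=(y_{j1}^2,\dots,y_{jq}^2).$$
The $y_{jk}$ are independent centered Gaussian variables with positive variances.

**Proposition 1 (Reduction to a fixed point set).** *Under (A1)–(A4), there are numbers $0<\epsilon=o(1/\log p)$ and events $\Omega$ with $\Pr(\Omega)\to1$ on which*
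$$\mathcal B_m(1-\epsilon)\subseteq\mathcal A_m\subseteq\mathcal B_m(1+\epsilon).$$

The next theorem bounds these sets. Put $\Lambda_q=q(2\pi e)^{-(q-1)/2}$.

**Theorem 1 (Universal upper bound).** *Let $x_{jk}=y_{jk}^2$, where the $y_{jk}$ are independent centered Gaussian variables with arbitrary positive variances. Then*
$$\mathbb E|\mathcal B_m|\le\{\Lambda_q+o(1)\}\{m+C_q\sqrt m\log(2m)\}(\log\log p)^{q-1},$$
*uniformly in $m$ and in the variances, where $C_q$ depends only on $q$. Under (A1)–(A4), the same bound holds for $\mathbb E(N_m\mathbf 1_\Omega)$.*

By contrast, ranking by marginal correlation can put any of the $p$ sites first: take $w=X_j$. The following result shows that the order in Theorem 1 is attained.

**Theorem 2 (Exact growth under the Haar prior).** *Assume (A1)–(A4) with $\theta_{jk}\equiv1$.*

*(a) If $m\to\infty$, then $N_m/\{m(\log\log p)^{q-1}\}\to\Lambda_q$ in probability.*

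*(b) For fixed $m$, $N_m/(\log\log p)^{q-1}$ converges in probability to a constant $\nu_{q,m}\in(0,\infty)$.*

*(c) Let $\Gamma^0,\dots,\Gamma^{q-1}\in\mathbb R^{q-1}$ have independent $\chi_1^2/2$ entries. Let $M$ be the square matrix with columns $\Gamma^i-\Gamma^0$, $i\geq1$, and let $e_1$ be the first coordinate vector. Then*
$$\nu_{q,1}=q\,\mathbb E\bigl[|\det M|\,\mathbf 1\{M^{-1}e_1\ge0\}\bigr].$$
*In particular, $\nu_{2,1}=2/\pi$.*

Theorems 1 and 2 answer the first two questions. Unequal variances cannot increase the order, and for long lists they cannot increase the leading constant. The last result answers the third question.

**Theorem 3 (Agreement by chance).** *Assume (A1)–(A4). Let $w,w'$ be independent $N(0,g_0^2H_0H_0^\top+\tau_0^2I_n)$ vectors, independent of $(Z,E)$, with $g_0\ge0$ and $\tau_0>0$. There is $\alpha_q>0$, depending only on $q$, such that for all large $p$,*
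$$\mathbb E|T_m(w)\cap T_m(w')|\ge\alpha_q\,m.$$

The case $g_0=0$ is pure noise, and $g_0>0$ gives independent draws from SOLAR's outcome model. For $m=1$, the leaders coincide with probability at least $\alpha_q$, compared with $1/p$ for uniform rankings. This is a concurrence of extremes in the sense of Dombry et al. (2018).

## 5 Discussion

Overlap between SOLAR lists should not be judged against uniformly random lists. A more suitable reference comes from refitting the same matrix with null outcomes. The same caution applies to enrichment analysis, because a pathway may be overrepresented among the few attainable sites whatever the outcome.

The results have three limitations. First, they are asymptotic. On the EPIC array $\log\log p\approx2.6$, so the leading constants should not be used as numerical predictions. Second, loadings are assumed independent and Gaussian given their variances, which only approximates methylation data. Third, much stronger supervision than (A4) permits is not covered. The theorems therefore do not decide whether cg00450381 matters biologically. They show that a shared leader can arise without any shared association.

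---

# Supplementary Material

## A Technical Lemmas and Detailed Proofs

Throughout, $r=q-1$, $L=\log p$ and $\ell=\log L$, and $p$ is sufficiently large.

### A.1 Proof of Proposition 1

Take $\sigma=1$, and put $\eta=\sqrt n/d_q$ and $\Theta=\sqrt p/L^2$. The standard Gaussian bounds $\|EV_0\|=O_P(\sqrt n)$ and $\|EE^\top-pI\|=O_P(\sqrt{np})$ give
$$\|XX^\top-pI-H_0D_0^2H_0^\top\|=O_P(\eta d_q^2).$$
By (A4), $\|\gamma ww^\top\|=O(\eta d_q^2)$ uniformly in $w$.

The Davis–Kahan theorem bounds the change in a spectral projector by a constant times the perturbation norm divided by the spectral gap. Hence $\hat P=\hat H\hat H^\top$ is within $O_P(\eta)$ of $H_0H_0^\top$. The $\hat h_k$ are eigenvectors of $\hat P(XX^\top-pI)\hat P$, which is therefore within $O_P(\eta d_q^2)$ of $H_0D_0^2H_0^\top$. A second application gives, after ordering and sign changes,
$$\sup_w\max_k\|\hat h_k-h_k\|=O_P(\eta). \tag{2}$$

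Next, $\|Z^\top Z/p-I\|=O_P(\sqrt{\Theta/p})$ and $\max|Z_{jk}|=O_P(\sqrt{\Theta L})$. Consequently
$$\max_{j,k}|\sqrt p\,(V_0)_{jk}-Z_{jk}|=O_P(L^{-3/2}),\qquad \max_j\|X_j\|=O_P\bigl(\sqrt n+d_q\sqrt{\Theta L/p}\bigr).$$
For $\hat y_{jk}=\sqrt p\,\hat h_k^\top X_j/d_k$, conditions (A1) and (A2) now yield
$$\sup_w\max_{j,k}|\hat y_{jk}-y_{jk}|=O_P\Bigl(L^{-3/2}+\frac{n\sqrt p}{d_q^2}+\frac{\sqrt{n\Theta L}}{d_q}\Bigr)=o_P(1/L).$$

Let $c_k\propto d_k^2|\hat h_k^\top w|$, normalized so that $\max_kc_k=1$. By (1), SOLAR ranks by $\hat s_j=(\sum_kc_k\hat y_{jk}^2)^{1/2}$. Put $s_j=(c\cdot x_j)^{1/2}$. There is a deterministic $\delta=o(1/L)$ such that the following hold on an event $\Omega$ of probability tending to one:

* $|\hat s_j-s_j|\le\delta$ for all $j$ and $w$;
* the leading $q$ eigenvalues of $XX^\top$ are simple;
* for every $k$, at least $m+1$ sites have $x_{jk}\ge1$.

The last property holds because at least $p/(2\Theta)\gg m$ sites have $\theta_{jk}\ge1/2$. Set $\epsilon=12\delta$.

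Suppose $j\in T_m(w)$. Some other site has $s_i\ge1$ and $\hat s_i\le\hat s_j$, so $s_j\ge1/2$. Any site with $s_i^2>(1+\epsilon)s_j^2$ has $s_i-s_j>2\delta$ and outranks $j$. Thus
$$j\in T_m(w)\ \Longrightarrow\ \#\{i\ne j:c\cdot x_i>(1+\epsilon)\,c\cdot x_j\}<m. \tag{3}$$

Conversely, let $c$ witness $j\in\mathcal B_m(1-\epsilon)$, with $\max_kc_k=1$. Take $w=\sum_kc_kd_k^{-2}u_k$, where the $u_k$ are the leading eigenvectors of $XX^\top$. Adding $\gamma ww^\top$ preserves the leading eigenspace, so $\hat h_k=\pm u_k$ and this outcome produces the weights $c$. We have $s_j\ge1$. With at most $m-1$ exceptions, the other sites satisfy $s_j-s_i\ge\epsilon/2>2\delta$. Hence $j\in T_m(w)$. ∎

### A.2 Three lemmas

Work in the setting of Theorem 1. Write $x_{jk}=\omega_{jk}\Gamma_{jk}$, where $\omega_{jk}>0$ and the $\Gamma_{jk}$ are independent with density $(\pi s)^{-1/2}e^{-s}$. Let $\mu$ be the sum of the laws of the $x_j$, and let $f$ be its density. Define
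$$\operatorname{dep}(x)=\inf_{c\ge0,\,c\ne0}\mu\{z:c\cdot z>c\cdot x\},\qquad W_t=\{x:\operatorname{dep}(x)<t\},$$
$$\lambda_k(x)=\Bigl(\prod_{l\ne k}x_l\Bigr)\int_0^\infty f(x+se_k)\,ds.$$
The function $\lambda_k$ decreases to zero in $x_k$. Using it in place of $x_k$ as a coordinate gives
$$\mu(dx)=d\lambda_k\prod_{l\ne k}\frac{dx_l}{x_l}. \tag{4}$$
For $0<t<p$, define $M_k(t)$ by $\mu\{x_k>M_k(t)\}=t$. Rescaling the coordinate axes preserves the class of models, the sets $\mathcal B_m(\kappa)$, depth, and the $\lambda_k$.

**Lemma 1 (Dilation).** *For $\kappa\ge1$ and measurable functions $0\le\varphi_j\le1$,*
$$\sum_j\mathbb E\varphi_j(\kappa x_j)\le e^{2(\kappa-1)L}\sum_j\mathbb E\varphi_j(x_j)+1.$$

*Proof.* Let $Q_j(x)=2\sum_kx_k/\omega_{jk}$. The ratio of the density of $\kappa x_j$ to that of $x_j$ is $\kappa^{-q/2}\exp\{(1-1/\kappa)Q_j/2\}$. This is at most $e^{2(\kappa-1)L}$ where $Q_j\le4\kappa L$. The remaining probability is $\Pr(\chi_q^2>4L)\le1/p$. ∎

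**Lemma 2 (Wet part).** *Uniformly in $t\ge1$ and in the scales,*
$$\mu(W_t)\le\{\Lambda_q+o(1)\}\,t\,\ell^r.$$
*If $t<p$, then outside a set of mass $o(t\ell^r)$, every $x\in W_t$ has an index $k$ such that $\lambda_k(x)\le t$ and $\ell^3/L\le x_l/M_l(t)\le\ell^{-3}$ for all $l\ne k$.*

*Proof.* The case $t\ge p$ is trivial. Otherwise rescale so that every $M_k(t)=1$. Each $x\in W_t$ has a witness $c\ge0$ with
$$c\cdot x=1,\qquad\mu\{z:c\cdot z>1\}<t.$$
The normalization forces $c_k\le1$ for every $k$.

We use induction on $q$, starting from $\mu(W_t)\le t$ in dimension one. Points with some $x_k>1$ have mass at most $qt$. If $x\in W_t$ and $x_k<1/L$, deleting coordinate $k$ leaves $c_{-k}\cdot x_{-k}>1-1/L$. Then $x_{-k}/(1-1/L)$ has depth below $t$ for the marginal measure. By Lemma 1 and induction, these points have mass $O(t\ell^{r-1})$.

It remains to treat $x\in W_t\cap[1/L,1]^q$. Some index $k$ has $c_kx_k\ge1/q$; say $k=1$. For $\xi=(\xi_2,\dots,\xi_q)$, put
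$$A(\xi)=\frac{1-\sum_{l\ge2}c_lx_l\xi_l}{c_1}.$$
This affine function is positive on $(0,R)^r$ for $R=q/(q-1)$. If $x_l\le\ell^{-3}$ for all $l\ge2$, we may instead take $R=\ell^3/q$. On this box define
$$F(\xi)=\prod_{l\ge2}(x_l\xi_l^{1/2})\int_0^\infty f\bigl(A(\xi)+s,x_2\xi_2,\dots,x_q\xi_q\bigr)\,ds.$$

The factors $\xi_l^{1/2}$ cancel the corresponding singularities of $f$. So $F$ is a positive mixture of functions of the form $\{A(\xi)+s\}^{-1/2}e^{B(\xi)}$ with $B$ affine. Each is log-convex, and hence so is $F$, by Hölder's inequality.

Since $F(\mathbf 1)=\lambda_1(x)$, a supporting plane of $\log F$ at $\mathbf 1$ gives real numbers $a_l$ with
$$F(\xi)\ge\lambda_1(x)\exp\Bigl\{-\sum_la_l(\xi_l-1)\Bigr\}.$$
Integrating over the part of $\{c\cdot z>1\}$ that lies above the box yields
$$t\ge\int_{(0,R)^r}F(\xi)\prod_l\xi_l^{-1/2}\,d\xi\ge\lambda_1(x)\,\iota(R)^r, \tag{5}$$
where
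$$\iota(R)=\inf_{a\in\mathbb R}\int_0^Re^{-a(s-1)}s^{-1/2}\,ds.$$

For $R>1$, the last integral tends to infinity as $|a|\to\infty$, so $\iota(R)>0$. As $R\to\infty$, it increases to $e^a\sqrt{\pi/a}$ for $a>0$ and to infinity otherwise. The minimizers stay in a compact set, so
$$\iota(R)\longrightarrow\min_{a>0}e^a\sqrt{\pi/a}=\sqrt{2\pi e}.$$

Thus $\lambda_1(x)=O(t)$ always, and $\lambda_1(x)\le\{(2\pi e)^{-r/2}+o(1)\}t$ when $x_{-1}\in[\ell^3/L,\ell^{-3}]^r$. Under $\prod dx_l/x_l$, this cube has measure at most $\ell^r$. Its complement in $[1/L,1]^r$ has measure $O(\ell^{r-1}\log\ell)$. Both claims follow from (4), on summing over the $q$ choices of $k$. ∎

For a fixed point $x$, let $\pi_j(x)$ be the probability that $\#\{i\ne j:c\cdot x_i>c\cdot x\}<m$ for some nonzero $c\ge0$.

**Lemma 3 (Sampling bound).** *Put $a=1/(2\sqrt m)$ and*
$$\psi(t)=\min\bigl\{1,\ a^{-r}(1-a)^{1-m}e^{-(a-a^2)(t-q)}\bigr\}.$$
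*Then $\pi_j(x)\le\psi(\operatorname{dep}(x))$ and $\int_0^\infty\psi\le m+C_q\sqrt m\log(2m)$.*

*Proof.* Call $I\subseteq\{1,\dots,p\}\setminus\{j\}$ feasible if some $c$ in the unit simplex satisfies $c\cdot x_i\le c\cdot x$ for all $i\in I$. Let $c_I$ be the vector of least Euclidean norm with this property. A *basis* of $I$ is a minimal $B\subseteq I$ with $c_B=c_I$.

The optimality conditions and Carathéodory's theorem, applied in the $r$-dimensional affine hull of the simplex, give a basis of size at most $r$. It is almost surely unique. Indeed, a second basis would contain some $i\notin B$ whose constraint is tight at $c_B$. This has probability zero, because $x_i$ has a density and is independent of $c_B$.

Let $I_a$ contain each index other than $j$ independently with probability $a$. Put $p_i(c)=\Pr(c\cdot x_i>c\cdot x)$. Then
$$\Pr(I_a\text{ feasible})=\sum_{|B|\le r}a^{|B|}\,\mathbb E\Bigl[\mathbf 1\{B\text{ is its own basis}\}\prod_{i\notin B\cup\{j\}}\{1-ap_i(c_B)\}\Bigr].$$
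The $p_i(c_B)$ in each product sum to at least $\operatorname{dep}(x)-q$. Also $1-as\le(1-a^2s)e^{-(a-a^2)s}$ for $0\le s\le1$. Comparing termwise with the same identity for $I_{a^2}$ gives
$$\Pr(I_a\text{ feasible})\le a^{-r}e^{-(a-a^2)(\operatorname{dep}(x)-q)}.$$
The left side is at least $(1-a)^{m-1}\pi_j(x)$, since it suffices for $I_a$ to omit the at most $m-1$ violating indices. This proves the first claim. The second follows from
$$\int_0^\infty\psi=q+\frac{1+r\log(1/a)-(m-1)\log(1-a)}{a-a^2}.\qquad∎$$

### A.3 Proof of Theorem 1

Since $\psi=1$ on $[0,q]$, Lemmas 2 and 3 give
$$\mathbb E|\mathcal B_m|=\sum_j\mathbb E\pi_j(x_j)\le\int_1^\infty\mu(W_t)\,|\psi'(t)|\,dt\le\{\Lambda_q+o(1)\}\,\ell^r\int_0^\infty\psi.$$
This is the first assertion.

For the second, apply Lemma 1 with $\varphi_j(x)=\pi_j((1-\epsilon)x)$ and $\kappa=(1+\epsilon)/(1-\epsilon)$. Since $\epsilon L\to0$,
$$\mathbb E|\mathcal B_m(1+\epsilon)\setminus\mathcal B_m(1-\epsilon)|\le o(1)\,\mathbb E|\mathcal B_m|+1=o(m\ell^r). \tag{6}$$
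Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 2

By Proposition 1 and (6), it suffices to study $|\mathcal B_m|$. The scales depend only on $k$, so we may take $\omega_{jk}=1$. Write
$$\bar G(s)=\Pr(\Gamma_{11}>s)=e^{-s}h(s).$$
Then $h\le1$ on $\mathbb R$, and $h(s)\sim(\pi s)^{-1/2}$ as $s\to\infty$. Moreover,
$$\lambda_k(x)=p\,\bar G(x_k)\prod_{l\ne k}(x_l/\pi)^{1/2}e^{-x_l}.$$

For a fixed compact interval $I\subset(0,\infty)$, set
$$G_k(I)=\{x:\lambda_k(x)/m\in I,\ \ \ell^2\le x_l\le L/\ell^2\text{ for }l\ne k\}.$$
On this set $\bar G(x_k)=(m/p)e^{o(L)}$, so $L/3\le x_k\le2L$. The $q$ sets are therefore disjoint. By (4), their union $G(I)$ satisfies
$$\mu(G(I))\sim q\,|I|\,m\,\ell^r. \tag{7}$$

**Step 1: the local limit.** Take any sequence $x\in G_1(I)$ and write $\lambda=\lambda_1(x)$. Describe another point $z$ by
$$u=\sum_k(z_k-x_k),\qquad\xi_l=z_l/x_l\quad(l\ge2).$$
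For fixed $(u,\xi)$ we have $z_1\sim x_1$. Hence the density of $\mu/\lambda$ in these coordinates converges pointwise to that of
$$\zeta(du,d\xi)=e^{-u}\,du\prod_l\xi_l^{-1/2}\,d\xi_l.$$
Furthermore,
$$c\cdot(z-x)=c_1u-\sum_l(c_1-c_l)\,x_l(\xi_l-1). \tag{8}$$
For fixed $b\in(0,\infty)^r$, the weights $c_1=1$ and $c_l=1-b_l/x_l$ thus give the half-space
$$U_b=\{u>b\cdot(\xi-\mathbf 1)\},\qquad\zeta(U_b)=\prod_le^{b_l}\sqrt{\pi/b_l}.$$

We claim that
$$\mu(U_b)/\lambda\to\zeta(U_b). \tag{9}$$
Put $s=c\cdot x=x_1+\sum_l(x_l-b_l)\sim x_1$. Exponential tilting of the last $r$ coordinates gives
$$\mu(U_b)=pe^{-s}\prod_l(x_l/b_l)^{1/2}\;\mathbb E\,h\Bigl(s-\sum_l\frac{c_lx_l}{b_l}\Gamma_{1l}\Bigr).$$
For fixed $\delta>0$, the random sum exceeds $\delta s$ with probability exponentially small in $\ell^2$, which is $o(L^{-1/2})$. The expectation is therefore asymptotic to $h(x_1)$, proving (9). Since the sequence was arbitrary, (9) is uniform on $G_1(I)$.

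**Step 2: part (a).** For small $\delta>0$, take $I=[\delta,(1-\delta)(2\pi e)^{-r/2}]$ and $b=\mathbf 1/2$. By (9), $\mu(U_b)\le(1-\delta/2)m$. Chebyshev's inequality shows that $\pi_j\to1$ uniformly on $G(I)$.

The number of sample points in $G(I)$ is binomial with diverging mean (7). The expected number of them outside $\mathcal B_m$ is $o(m\ell^r)$. Letting $\delta\downarrow0$ gives $|\mathcal B_m|\ge\{\Lambda_q-o_P(1)\}m\ell^r$. Together with the matching bound on the mean in Theorem 1, this proves (a).

**Step 3: part (b).** Fix $m$. Let $\phi_m(\lambda)$ be the probability that some $U_b$, with $b\in(0,\infty)^r$, contains fewer than $m$ points of a Poisson process of intensity $\lambda\zeta$. We first show that $\pi_j(x)\to\phi_m(\lambda_0)$ whenever $x\in G_1(I)$ and $\lambda_1(x)\to\lambda_0$.

For $R>1$, the union of the $U_b$ over $b\in[1/R,R]^r$ equals the union over the corners of that cube. By (9) and Scheffé's lemma, $\mu$ converges on this union to the finite measure $\lambda_0\zeta$ in total variation. The restricted sample consequently converges in total variation to the restricted Poisson process.

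By (8), every other admissible half-space $\{c\cdot(z-x)>0\}$ contains one of the following regions:

* If $S=\{l\ge2:c_l\ge c_1\}$ is nonempty, it contains $\{u>0,\ \xi_l>1\text{ for }l\in S,\ \xi_l<1\text{ for }l\notin S\}$.
* If it equals $U_b$ with some $b_l<1/R$, it contains $\{u>1,\ \xi_l<R,\ \xi_{l'}<1\text{ for }l'\ne l\}$.
* If it equals $U_b$ with some $b_l>R$, it contains $\{u>-R/2,\ \xi_l<1/2,\ \xi_{l'}<1\text{ for }l'\ne l\}$.

There are finitely many regions, and each has $\zeta$-mass that is infinite or diverges with $R$. By Fatou's lemma, they all contain at least $m$ sample points with probability tending to one, as first $p\to\infty$ and then $R\to\infty$. The convergence of $\pi_j(x)$ follows.

This argument also shows that, up to arbitrarily small probability, the event defining $\pi_j(x)$ depends only on points in a fixed compact window of $\mathbb R\times(0,\infty)^r$. Consider two points $x,x'\in G(I)$. Their windows are eventually disjoint if they lie in different sets $G_k(I)$. The same holds if they lie in the same $G_k(I)$ and $|\log(x_l/x_l')|\ge\sqrt\ell$ for some $l\ne k$. All remaining pairs have $\mu\otimes\mu$-mass $o(\ell^{2r})$. Samples in disjoint windows of bounded mass are asymptotically independent, by Poisson approximation.

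Let $Y$ count the members of $\mathcal B_m$ located in $G(I)$, and put $\nu_I=q\int_{mI}\phi_m$. In bounding $\mathbb EY(Y-1)$, we may ignore competition between the two selected points, since this only increases the probability. Equation (4) and bounded convergence give
$$\mathbb EY/\ell^r\to\nu_I,\qquad\limsup\,\mathbb EY(Y-1)/\ell^{2r}\le\nu_I^2.$$
Hence $Y/\ell^r\to\nu_I$ in probability.

Now take $I=[1/A,A]$ with $A>1$. Since $M_l(mA)\sim L$, Lemma 2 and (4) show that
$$\mu(W_{mA}\setminus G(I))\le\{qm/A+o(1)\}\,\ell^r.$$
By Lemmas 2 and 3, points outside $W_{mA}$ contribute at most $O(\ell^r)\int_{mA}^\infty t|\psi'(t)|\,dt$ to $\mathbb E|\mathcal B_m|$. Letting $A\to\infty$ proves (b), with
$$\nu_{q,m}=q\int_0^\infty\phi_m(\lambda)\,d\lambda.$$
This constant is finite by Theorem 1. It is positive because $\phi_m(\lambda)\ge e^{-\lambda\zeta(U_{\mathbf 1})}$.

**Step 4: part (c).** In the Poisson model, consider the set of $b$ for which $U_b$ contains no point. The regions in Step 3 show that it is almost surely confined to a compact cube in $(0,\infty)^r$. Only finitely many points impose constraints there, so the set is empty or a polytope.

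If it is nonempty, its first coordinate almost surely has a unique minimizer. This is the feasible $b$ at which $r$ points $(u^i,\xi^i)$ satisfy $u^i=b\cdot(\xi^i-\mathbf 1)$ and $\Xi^{-1}e_1\ge0$, where $\Xi$ has columns $\xi^i-\mathbf 1$.

Count these $r$-tuples by the Mecke formula, which expresses an expected sum over tuples of Poisson points as an integral over inserted points. Changing variables from $(u^i)$ to $b$ gives
$$\phi_1(\lambda)=\frac{\lambda^r}{r!}\iint e^{-\lambda\zeta(U_b)}\,|\det\Xi|\,\mathbf 1\{\Xi^{-1}e_1\ge0\}\prod_{i,l}\frac{e^{-b_l(\xi_l^i-1)}}{\sqrt{\xi_l^i}}\,d\xi\,db.$$
Integration over $\lambda$ replaces $\lambda^re^{-\lambda\zeta(U_b)}/r!$ by
$$\zeta(U_b)^{-q}=\prod_le^{-qb_l}(b_l/\pi)^{q/2}.$$
Substitute $\Gamma_l^0=b_l$ and $\Gamma_l^i=b_l\xi_l^i$. The Jacobian is $\prod_lb_l^r$, and $M=\operatorname{diag}(b)\,\Xi$. The integral becomes $\mathbb E[|\det M|\mathbf 1\{M^{-1}e_1\ge0\}]$.

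For $q=2$, the difference $\Gamma^1-\Gamma^0$ is distributed as a product of two independent standard Gaussian variables. Therefore $\nu_{2,1}=\mathbb E|\Gamma^1-\Gamma^0|=2/\pi$. ∎

### A.5 Proof of Theorem 3

Constants in this proof depend only on $q$. Put $t=40qm$, and rescale the coordinates so that every $M_k(t)=1$. By Chebyshev's inequality, with probability at least $0.9$, every coordinate exceeds $1$ at $m+1$ or more sites.

By (2) and $\eta\sqrt n\to0$, the weights in (3) now have the form
$$c_k\propto A_k\{|z_k|+o_P(1)\}.$$
Here the $A_k>0$ are deterministic, and the $z_k=h_k^\top w/\sqrt{g_0^2+\tau_0^2}$ are independent standard Gaussian variables. The density of $\log|z_k|$ is bounded. So there is a constant $\varrho\in(0,1)$ such that, with probability at least $0.9-o(1)$, the second largest weight is at most $\varrho$ times the largest.

On these two events and $\Omega$, (3) implies
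$$T_m(w)\subseteq\mathcal S:=\Bigl\{j:(1+\epsilon)\Bigl(x_{jk}+\varrho\sum_{l\ne k}x_{jl}\Bigr)>1\text{ for some }k\Bigr\}.$$
The set $\mathcal S$ does not depend on $w$.

Since $\bar G(s)\asymp(1+s)^{-1/2}e^{-s}$ for $s\ge0$, we have
$$\bar G(s-v)\le C(1+v)^{1/2}e^v\,\bar G(s)\qquad(s,v\ge0).$$
Let $\omega_j^*=\max_k\omega_{jk}$. Because $\varrho<1$,
$$\Pr\Bigl(x_{jk}+\varrho\sum_{l\ne k}x_{jl}>1\Bigr)\le\mathbb E\,\bar G\Bigl(\frac1{\omega_j^*}-\varrho\sum_{l\ne k}\Gamma_{jl}\Bigr)\le C'\,\bar G(1/\omega_j^*).$$
Also $\sum_j\bar G(1/\omega_j^*)\le\sum_{j,l}\Pr(x_{jl}>1)=qt$. Lemma 1 therefore gives $\mathbb E|\mathcal S|=O(m)$. By Markov's inequality, there is a constant $C''$ such that, for large $p$,
$$\Pr\{T_m(w)\subseteq\mathcal S,\ |T_m(w)|=m,\ |\mathcal S|\le C''m\}\ge1/2.$$

Put $P_j=\Pr\{j\in T_m(w)\mid Z,E\}$. The two lists are conditionally independent and identically distributed. The Cauchy–Schwarz and Jensen inequalities give
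$$\mathbb E|T_m(w)\cap T_m(w')|=\mathbb E\sum_jP_j^2\ge\frac1{C''m}\Bigl(\mathbb E\Bigl[\mathbf 1\{|\mathcal S|\le C''m\}\sum_{j\in\mathcal S}P_j\Bigr]\Bigr)^2\ge\frac m{4C''}.\qquad∎$$
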